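# The cost of repeating a simple SSD-efficiency test

Claude

*Autonomous unpublished manuscript*

**Abstract** Grechuk's linear-size test improves an SSD-dominated portfolio, but the result may be dominated again. We bound the number of rounds that tests of this kind need to reach an efficient portfolio, for $n$ assets, $T$ equiprobable scenarios and no short sales. For $n\ge 7$ and $T\ge 40n$, the worst case requires at least $\lfloor T/(20n)\rfloor^{\lfloor (n-2)/5\rfloor}$ rounds. This holds for all objectives whose marginal weights on the scenarios are positive and stay within a ratio fixed in advance, and for all step lengths that preserve dominance. Suitable objectives of this type need at most $T^{2n-1}$ rounds and only linear programs of size $O(T+n)$. With the original objective and step, repetition can converge to a dominated portfolio already for $T=n=3$.

**Keywords** Stochastic dominance · Portfolio efficiency · Linear programming · Lower bounds

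## 1 Introduction

A portfolio is efficient with respect to second-order stochastic dominance (SSD) if no admissible alternative is at least as good for all risk-averse expected utility maximizers and better for some. An investor whose portfolio is inefficient would like a replacement that both dominates it and is efficient.

For $n$ assets and $T$ scenarios, the tests of Kopa and Chovanec [10] and Kopa and Post [11] find such a replacement by a linear program of size $O(T^2+n)$. Smaller tests use the ranking of the scenarios by the return of the evaluated portfolio. Post [13] gave such a test of size $O(T+n)$, and later derived a dominating portfolio from it when there are no ties [14]. Grechuk [8] obtained a test of the same order of size that allows ties. It maximizes an objective over the improving directions and then steps along the optimal one.

Grechuk pointed out that the resulting portfolio need not be efficient, and asked whether a linear-size test can return an efficient one. His test suggests a remedy that was not available before. A step typically ends by creating a tie, and the test accepts ties, so it can be applied to its own output. One may also tune the objective, or take longer steps. We are not aware of an earlier analysis of this procedure.

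Our main result (Proposition 3) limits all these variants at once. Let the scenarios be equiprobable and short sales be excluded. In each round, allow any objective whose marginal weights on the scenario returns lie between $1$ and $\kappa$, and any step that preserves dominance over the current portfolio. For every $\kappa$, $n\ge7$ and $T\ge40n$, we construct one market in which every such procedure needs at least
$$\lfloor T/(20n)\rfloor^{\lfloor (n-2)/5\rfloor} \tag{1}$$
rounds. The returns have bit size polynomial in $T$ and $\log\kappa$. For $n=\lfloor T/40\rfloor$ the bound is $2^{\Omega(T)}$.

Conversely, $T^{2n-1}$ rounds always suffice, with $\kappa=2$ and linear-size programs (Proposition 1). Thus, for $\kappa\ge2$, fixed $\delta>0$ and $7\le n\le T^{1-\delta}$, the best worst-case number of rounds is $T^{\Theta(n)}$ as $T\to\infty$. The upper bound uses objectives different from that of [8], which may fail to terminate at all (Example 1).

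The nested motion in our lower bound follows the idea of Klee and Minty [9] and of the deformed products of Amenta and Ziegler [1]. Black [2] and Disser et al. [4] proved lower bounds for whole classes of simplex pivot rules. Those results concern edge paths on polytopes. Here the iterates move through the interior, the constraints change with the ranking, and the construction has to withstand a free choice of step length. We also use the lexicographic rule of Dantzig, Orden and Wolfe [3], and the idea of evaluating a circuit by a linear program [5]. Example 1 is an instance of the jamming that Wolfe [15] exhibited for feasible-direction methods.

## 2 The repeated SSD-efficiency test

Throughout, the $T$ scenarios are equiprobable and random returns are vectors in $\mathbb R^T$. A *market* consists of asset returns $r_1,\dots,r_n$, and $\mathcal V$ is their convex hull. For a set $A$ of scenarios write $X(A)=\sum_{i\in A}x_i$, and let
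$$L_t(X)=\min_{|A|=t}X(A),\qquad t=1,\dots,T .$$
We write $X\succeq Y$ if $L_t(X)\ge L_t(Y)$ for all $t$. By the quantile characterization of SSD [8, Eq. (2)], $X$ dominates $Y$ if and only if $X\succeq Y$ and one of these inequalities is strict.

The *ranking* of $Y$ is the list of signs of the differences $y_i-y_j$. It determines the family $\mathcal A_t(Y)$ of sets attaining $L_t(Y)$. The derivative of $L_t$ at $Y$ in direction $U$ is
$$S_t(Y;U)=\min_{A\in\mathcal A_t(Y)}U(A)=\sum_{i=1}^t u_{s(i)},$$
where the permutation $s$ sorts $Y$ increasingly and sorts tied scenarios by $U$. Let $\varepsilon^*=\varepsilon^*(Y,U)>0$ be the largest $\varepsilon\le1$ for which $s$ still sorts $Y+\varepsilon U$. Then
$$L_t(Y+\varepsilon U)\le L_t(Y)+\varepsilon S_t(Y;U)\quad(\varepsilon\ge0),\qquad\text{with equality for }\varepsilon\le\varepsilon^*. \tag{2}$$
If $\varepsilon^*<1$, then $Y+\varepsilon^*U$ has a tie that $Y$ does not have.

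The feasible set of Grechuk's test is
$$D(Y)=\{U\in\mathcal V-Y:\ S_t(Y;U)\ge0,\ t=1,\dots,T\}.$$
We use two facts from [8, Propositions 1 and 2]. A portfolio $Y\in\mathcal V$ is efficient if and only if $D(Y)=\{0\}$. Also, $D(Y)$ has a linear description with $O(T+n)$ variables and constraints.

Let $I_1,I_2,\dots$ be the classes of scenarios with equal values of $Y$, in increasing order, and let $J_k=I_1\cup\dots\cup I_{k-1}$. Up to the factor $1/T$, the objective of [8, Eq. (6)] is
$$G_Y(U)=\sum_k U(J_k\cup I_k)+\sum_{k:\,|I_k|\ge2}\Big(U(J_k)+\sum_{i\in I_k}\min(u_i,0)\Big). \tag{3}$$
The test maximizes $G_Y$ over $D(Y)$ and returns $Y+\varepsilon^*U$.

Call $\Phi:\mathbb R^T\to\mathbb R$ *$\kappa$-regular* if, for every unit coordinate vector $e_i$,
$$\delta\le\Phi(U+\delta e_i)-\Phi(U)\le\kappa\delta\qquad(U\in\mathbb R^T,\ \delta\ge0).$$
A *$\kappa$-round* from $Y$ chooses a $\kappa$-regular $\Phi$ and a maximizer $U$ of $\Phi$ over $D(Y)$. It then moves to any $X=Y+\varepsilon U\in\mathcal V$ with $\varepsilon\ge0$ and $X\succeq Y$. These choices may depend on all the data and on earlier rounds. The function $\Phi$ need not be concave, and $\varepsilon$ may exceed $\varepsilon^*$.

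The function (3) has at most $T$ terms. Each is nondecreasing and 1-Lipschitz in every coordinate, and one is $\sum_i u_i$. Hence Grechuk's test is a $T$-round. Similarly, $\sum_t w_tS_t(Y;\cdot)$ with $w\ge0$ and $w_T=1$ is $\kappa$-regular for $\kappa=\sum_t w_t$. If such weights depend only on $T$ and the ranking, one value of $\kappa$ serves all markets with $T$ scenarios.

We begin with the upper bound.

**Proposition 1** *Let $Y_0\in\mathcal V$ and $R=T^{\min\{T,\,2n-2\}}$.*

(a) *Fix $w_1,\dots,w_T\ge0$ and let $\Phi_Y=\sum_tw_tS_t(Y;\cdot)$. While the maximum of $\Phi_{Y_k}$ over $D(Y_k)$ is positive, take the lexicographically largest maximizer $U_k$ and set $Y_{k+1}=Y_k+\varepsilon^*(Y_k,U_k)U_k$. This process stops after at most $R$ steps. If $Y$ is the last portfolio, $X\in\mathcal V$ and $X\succeq Y$, then $L_t(X)=L_t(Y)$ whenever $w_t>0$.*

(b) *An efficient portfolio $X\succeq Y_0$ can be reached by at most $TR$ rounds with $\kappa=2$. Each round is computed by $T+1$ linear programs with $O(T+n)$ variables and constraints.*

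*Proof* (a) Consider one step $Y'=Y+\varepsilon U$, and any $U'\in D(Y')$. We claim that
$$\big(\Phi_{Y'}(U'),U'\big)\le_{\rm lex}(1-\varepsilon)\big(\Phi_Y(U),U\big). \tag{4}$$
For $\theta\in(0,1)$ put $U_\theta=(1-\theta(1-\varepsilon))U+\theta U'$. Then
$$Y+U_\theta=(1-\theta)(Y+U)+\theta(Y'+U')\in\mathcal V.$$
For small $\theta$, a set $A$ attaining $S_t(Y;U_\theta)$ also attains $S_t(Y;U)$. By (2), such a set satisfies $Y'(A)=L_t(Y')$, so $A\in\mathcal A_t(Y')$. Therefore
$$S_t(Y;U_\theta)\ge(1-\theta(1-\varepsilon))S_t(Y;U)+\theta S_t(Y';U')\ge0 .$$
Thus $U_\theta\in D(Y)$, and the choice of $U$ gives
$$(\Phi_Y(U),U)\ge_{\rm lex}(\Phi_Y(U_\theta),U_\theta)\ge_{\rm lex}(1-\theta(1-\varepsilon))(\Phi_Y(U),U)+\theta(\Phi_{Y'}(U'),U').$$
This proves (4). In particular, a step with $\varepsilon=1$ is the last one.

Let $\varepsilon_i$ be the step lengths. For each $k$ at which a step is taken, put
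$$\lambda_k=\prod_{i<k}(1-\varepsilon_i)>0,\qquad a_k=\big(\Phi_{Y_k}(U_k),U_k\big)/\lambda_k .$$
By (4), the sequence $a_k$ is lexicographically nonincreasing. Moreover,
$$(1-\varepsilon_k)(\mathcal V-Y_k)\subseteq\mathcal V-Y_{k+1},$$
because $Y_{k+1}+(1-\varepsilon_k)(X-Y_k)=\varepsilon_k(Y_k+U_k)+(1-\varepsilon_k)X\in\mathcal V$ for $X\in\mathcal V$.

Suppose that steps are taken at $Y_j$ and $Y_k$, where $j<k$, and that their rankings agree. Then $\Phi_{Y_j}=\Phi_{Y_k}$ and $(\lambda_k/\lambda_j)U_j\in D(Y_k)$, so $a_k\ge_{\rm lex}a_j$. It follows that $a_j=\dots=a_k$. The directions $U_j,\dots,U_k$ are then positive multiples of each other, and $Y_{j+1}$ lies on the segment $[Y_j,Y_k]$. So $Y_{j+1}$ has the same ranking as $Y_j$, which contradicts $\varepsilon_j<1$.

It remains to count rankings. There are at most $T^T$ in total. Those in $\mathcal V$ are sign patterns of $h=\binom T2$ affine functions of $d=n-1$ variables. The largest possible number of such patterns satisfies $f(h,d)\le f(h-1,d)+2f(h-1,d-1)$, since a new hyperplane splits only cells that it meets, each into at most three. By induction, $f(h,d)\le(2h+1)^d\le T^{2n-2}$.

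Finally, let $Y$ be the last portfolio and let $X\in\mathcal V$ satisfy $X\succeq Y$. By (2), $X-Y\in D(Y)$ and
$$\sum_tw_t\big(L_t(X)-L_t(Y)\big)\le\Phi_Y(X-Y)\le0 .$$
All terms on the left are nonnegative, so they vanish.

(b) Apply (a) successively with the 2-regular objectives $S_\tau+S_T$, $\tau=1,\dots,T$. After stage $\tau$, no dominating portfolio can increase $L_\tau$, and this stays true in later stages. Hence the final portfolio is efficient.

If $|J_k|<\tau\le|J_k\cup I_k|$, the standard formula for a sum of order statistics [12] gives
$$S_\tau(Y;U)=U(J_k)+\max_{\sigma\in\mathbb R}\Big\{(\tau-|J_k|)\sigma+\sum_{i\in I_k}\min(u_i-\sigma,0)\Big\}.$$
So one linear program of size $O(T+n)$ maximizes the objective, and $T$ more select the lexicographically largest maximizer. □

For the lower bound, we first show that a market can force the direction of every $\kappa$-round.

A *system* in the variables $z=(z_0,\dots,z_N)$ consists of the following rational data:

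- a list of $N_1$ linear forms $\ell$, which includes all the coordinates;
- a list of $N_2$ *gates* $(c,v,\beta)$, where $c,v$ are linear forms and $\beta\ne0$ is a number;
- a point $z^\circ$ with $z^\circ_0=1$, $\ell(z^\circ)\ge0$ for all listed forms, and $c(z^\circ)\ge0=v(z^\circ)$ for all gates.

For a *state* $\xi\in\mathbb R^{N+1}$, let $C(\xi)$ be the cone of all $z$ such that $\ell(z)\ge0$ for all listed forms and, for every gate,
$$c(z)\ge0,\qquad c(z)\ge v(z)\ \text{ if }v(\xi)\ge\beta,\qquad c(z)\ge-v(z)\ \text{ if }v(\xi)\le\beta. \tag{5}$$
The polyhedron $C^1(\xi)=\{z\in C(\xi):z_0=1\}$ contains $z^\circ$ and lies in the nonnegative orthant. It therefore has a lexicographically smallest point $\zeta(\xi)$, which is a vertex.

**Proposition 2** *Given a system and integers $\kappa,B\ge1$, there are a market with $N+2$ assets and $T=N_1+3N_2+1$ scenarios, and an affine bijection $\xi\mapsto X_\xi$ from a simplex with vertex $0$ onto $\mathcal V$, with the following properties.*

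(a) *$X_0$ has no ties, and $EX_\xi-EX_0$ is a fixed positive multiple of $\xi_0$.*

(b) *Every $\kappa$-round from $X_\xi$ ends at some $X_{\xi'}$ with $\xi'=\xi+\lambda\zeta(\xi)$, $\lambda\ge0$. For every gate,*
$$|v(\xi')-\beta|\le|v(\xi)-\beta|+c(\xi'-\xi). \tag{6}$$

(c) *If $X_\xi$ is reached from $X_0$ by $\kappa$-rounds and $\xi_0<B$, then $X_\xi$ is dominated.*

(d) *Some efficient $X_{\xi^*}$ with $\xi_0^*\ge B$ dominates $X_0$ and has the same ranking as $X_0$.*

*The returns are rational, of bit size polynomial in the bit size of the system, $\log\kappa$ and $\log B$.*

*Proof* There are finitely many polyhedra $C^1(\xi)$. By Cramer's rule, the coordinates of their vertices have numerators and denominators bounded by an integer $H$ of polynomial bit size. Put
$$\eta=\frac1{3H^3},\qquad \pi(z)=\sum_{i=0}^N\eta^iz_i .$$
If another vertex $z$ of $C^1(\xi)$ first differs from $\zeta(\xi)$ in coordinate $i$, then
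$$\pi(z)-\pi(\zeta(\xi))\ge\eta^i\Big(H^{-2}-\frac{H\eta}{1-\eta}\Big)>0 .$$
Since $\pi$ is positive on nonzero recession directions, $\zeta(\xi)$ is the unique minimizer of $\pi$ on $C^1(\xi)$. By scaling, $\hat z=\zeta(\xi)/\pi(\zeta(\xi))$ is the unique maximizer of $z_0$ on the polytope $C^\pi(\xi)=\{z\in C(\xi):\pi(z)\le1\}$. Hence some $\gamma>0$, independent of $\xi$, satisfies
$$\hat z_0-z_0\ge\gamma\|\hat z-z\|_1\qquad(z\in C^\pi(\xi)). \tag{7}$$
By convexity it suffices to ensure (7) at the vertices, so $\gamma$ can be taken of polynomial bit size.

Let $\rho$ be the largest of the numbers $\pi(z^\circ)$ and $\pi(\zeta(\xi))$. The simplex is
$$\Delta=\{\xi\ge0:\pi(\xi)\le\rho B\}.$$

Next, list affine functions $g_1,\dots,g_{T-1}$: first the forms $\ell$, and then, for each gate, the triple $c,\ c-(v-\beta),\ c$. Call the index of the second member of a triple a *middle index*. Set $g_0=0$ and $g_T(\xi)=W\xi_0$. Let $\nu_1=1$, and let $\nu_{i+1}=\nu_i$ if $i$ is a middle index and $\nu_{i+1}=\nu_i+1$ otherwise. Define
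$$(X_\xi)_i=M\nu_i+g_i(\xi)-g_{i-1}(\xi),\qquad i=1,\dots,T .$$
The assets are the images of the $N+2$ vertices of $\Delta$. The map is injective because the coordinates occur among the $g_i$.

The linear part of this map is $U(z)=U^0(z)+Wz_0e_T$, where $U^0$ depends on neither $W$ nor $M$. Choose $\Gamma$ with $\|U^0(z)\|_1\le\Gamma\|z\|_1$, then $W>\kappa\Gamma/\gamma$, and then $M>2\max_{i,\,\xi\in\Delta}|g_i(\xi)-g_{i-1}(\xi)|$. All three can be taken of polynomial bit size.

By the choice of $M$, a smaller value of $\nu_i$ always means a smaller return. For a middle index $i$, scenarios $i$ and $i+1$ have returns $M\nu_i\mp(v(\xi)-\beta)$. Thus, up to additive constants,
$$L_i(X_\xi)=\begin{cases}c(\xi)-|v(\xi)-\beta|,&\text{if $i$ is a middle index},\\ g_i(\xi),&\text{otherwise.}\end{cases} \tag{8}$$
Since $\beta\ne0$ and $g_T(\xi)=W\xi_0$, we obtain (a). Formula (8) also shows that $X_{\xi'}\succeq X_\xi$ implies (6).

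Differentiating (8), we see that $S_t(X_\xi;U(z))\ge0$ for all $t$ exactly when $z\in C(\xi)$. Such a $z$ is nonnegative, so $\xi+z\in\Delta$ exactly when $\pi(z)\le\mu:=\rho B-\pi(\xi)$. Therefore
$$D(X_\xi)=\{\mu U(z):z\in C^\pi(\xi)\},$$
and $X_\xi$ is efficient if and only if $\mu=0$.

If $\mu=0$, then (b) holds with $\lambda=0$. If $\mu>0$, let $\Phi$ be $\kappa$-regular and let $z\in C^\pi(\xi)$ differ from $\hat z$. By (7),
$$\Phi(\mu U(\hat z))-\Phi(\mu U(z))\ge\mu\big(W(\hat z_0-z_0)-\kappa\Gamma\|\hat z-z\|_1\big)>0 .$$
So $\mu U(\hat z)$ is the only maximizer, which proves (b).

By (b), every state reached from $0$ satisfies $\pi(\xi)\le\rho\xi_0$. If $\xi_0<B$, then $\mu>0$, which proves (c).

For (d), take $\xi^*=\rho Bz^\circ/\pi(z^\circ)$. Then $\xi^*_0\ge B$ and $\mu=0$. Since $v(\xi^*)=0$ for every gate, the ranking is that of $X_0$. Dominance follows from (8). □

We can now prove the main result.

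**Proposition 3** *Let $n\ge7$, $T\ge40n$ and $\kappa,K\ge1$ be integers, and put*
$$q=\lfloor T/(20n)\rfloor,\qquad m=\lfloor(n-2)/5\rfloor .$$
*There are a market with $n$ assets and $T$ equiprobable scenarios, a benchmark $Y_0\in\mathcal V$ without ties, and an efficient portfolio $X^*$ that dominates $Y_0$ and has the same ranking, with the following property. Every portfolio $Y$ reached from $Y_0$ by fewer than $q^m$ $\kappa$-rounds is dominated, and satisfies*
$$EY-EY_0<\frac1K\,(EX^*-EY_0).$$
*The returns are rational, of bit size polynomial in $T$, $\log\kappa$ and $\log K$.*

The system used in the proof has $m$ levels, each carrying a point on a line. As one point advances, it pushes the next point back and forth $q$ times. Closely spaced gates prevent a long step from skipping these reversals.

*Proof* Let $P=8q+2$ and $Q=16q+2$. For an integer $j$, let $\theta_j\in\{0,1\}$ be the parity of $\lfloor(j-P)/4\rfloor$.

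*The system.* The variables are, in this order, $z_0$ and then $b_k^+,b_k^-,\alpha_k,\chi_k,\varphi_k$ for $k=1,\dots,m$. Define linear forms recursively by $d_1^+=z_0$, $d_1^-=0$ and
$$f_k^\pm=d_k^\pm-b_k^\pm,\qquad v_k=f_k^+-f_k^-,\qquad d_{k+1}^+=Q(\varphi_k-\chi_k),\qquad d_{k+1}^-=Qf_k^+-d_{k+1}^+ .$$
The *position* of level $k$ in state $\xi$ is $p_k=\frac12+v_k(\xi)$. A gate of level $k$ *at* $j$ is a gate $(c,v_k,j-\frac12)$, so that $v(\xi)-\beta=p_k-j$. Level $k$ has the following $Q+2$ gates:

- a gate at each $j=0,\dots,Q-1$, with $c=3^{-j}\alpha_k+f_k^-$;
- a *forward stop* at $Q$, with $c=f_k^-$;
- a *backward stop* at $P$, with $c=f_k^+$.

The listed forms are the coordinates and, for every $k$ and $i=0,\dots,Q-1$,
$$\chi_k-2\cdot3^i\alpha_k+9^if_k^+,\qquad \varphi_k-2\cdot3^i\alpha_k+(9^i-\theta_i)f_k^+ . \tag{9}$$
Let $z^\circ$ have $z_0=b_1^+=1$ and all other coordinates zero. All $f_k^\pm$ vanish at $z^\circ$, so it meets the requirements.

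Apply Proposition 2 with $B=KQ$, and put $Y_0=X_0$, $X^*=X_{\xi^*}$. The market has $5m+2\le n$ assets. Since $q\ge2$, its number of scenarios is
$$(5Q+11)m+2=(80q+21)m+2\le20qn\le T .$$
Repeating a listed form and an asset makes these numbers exactly $T$ and $n$. The bit size of the system is polynomial in $T$.

*The forced direction.* Suppose that all positions are nonnegative. We claim that at $z=\zeta(\xi)$, for every $k$, the numbers $d_k^+,d_k^-$ are nonnegative, at most one of them is positive, and
$$f_k^+=\begin{cases}d_k^+,&p_k<Q,\\0,&p_k\ge Q,\end{cases}\qquad f_k^-=\begin{cases}d_k^-,&p_k>P,\\0,&p_k\le P,\end{cases} \tag{10}$$
$$(d_{k+1}^+,d_{k+1}^-)=Qf_k^+\,(\theta_j,\,1-\theta_j),\qquad j=\lfloor p_k\rfloor . \tag{11}$$

The constraints of level $k$ involve no later variables. We minimize level by level and check that the result is feasible, which identifies it as $\zeta(\xi)$.

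Assume the claim about $d_k^\pm$, which holds for $k=1$, and drop the index $k$. The conditions $b^\pm,\alpha\ge0$ and (5) reduce to
$$0\le f^\pm\le d^\pm,\qquad f^+\le2f^-\ \text{ if }p\ge Q,\qquad f^-\le2f^+\ \text{ if }p\le P,$$
$$\alpha\ge0,\qquad \alpha\ge3^i(f^+-2f^-)\quad\text{for integers }0\le i\le\min\{p,Q-1\}.$$
The remaining conditions are that $\chi$, $\varphi$ and the forms (9) be nonnegative.

One of $d^\pm$ is zero, and so is the corresponding $f^\pm$. Minimizing $b^\pm$ means maximizing $f^\pm$, which gives (10). If $f^+=0$, the least values of the other variables are $\alpha=\chi=\varphi=0$. If $f^+>0$, then $f^-=0$ and $0\le j\le Q-1$, so the least $\alpha$ is $3^jf^+$. The identity
$$2\cdot3^i3^j-9^i=9^j-(3^i-3^j)^2$$
then shows that the least values of $\chi$ and $\varphi$ are $9^jf^+$ and $(9^j+\theta_j)f^+$. In both cases all constraints of the level hold, and so does (11). This completes the induction.

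In a round $\xi'=\xi+\lambda\zeta(\xi)$, call $\lambda d_k^+(\zeta(\xi))$ and $\lambda d_k^-(\zeta(\xi))$ the forward and backward *push* on level $k$. By (10), a forward push raises $p_k$ by its full amount if $p_k<Q$, and has no effect otherwise. A backward push lowers $p_k$ by its full amount if $p_k>P$, and has no effect otherwise. By (11), an advance of level $k$ by $\delta$ pushes level $k+1$ by $Q\delta$. That push is forward if $\theta_{\lfloor p_k\rfloor}=1$ and backward otherwise. In all these statements, $p_k$ is the position at the start of the round.

*Advances are short.* We show by induction on the rounds that all positions stay in $[0,Q+2]$, and that no position rises by more than $3$ in one round. Initially all positions equal $\frac12$.

Suppose that a position $p\in[0,Q)$ rises by $\delta>0$, and let $j=\lfloor p\rfloor$. If $j+1<Q$, the form $c=3^{-j-1}\alpha+f^-$ of the gate at $j+1$ increases by $\delta/3$. If $j+1=Q$, the form of the forward stop does not change. In both cases (6) gives
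$$p+\delta-(j+1)\le(j+1-p)+\delta/3 .$$
Hence $\delta\le3(j+1-p)\le3$ and $p+\delta\le j+3\le Q+2$.

Suppose instead that a position $p\in(P,Q+2]$ falls to $p'$. The form of the backward stop does not change, so (6) gives $P-p'\le p-P$. Hence $p'\ge2P-Q-2=0$.

*Counting rounds.* A *sweep* of level $k$ is a block of consecutive rounds, with no backward push on level $k$, that starts with $p_k\le P$ and ends with $p_k\ge Q$.

Fix a sweep of level $k$. For $i=0,\dots,2q-1$, let $\mathcal R_i$ consist of its rounds that start with
$$p_k\in[P+4i,\ P+4i+4).$$
During the sweep, $p_k$ is nondecreasing and rises by at most $3$ per round. So $\mathcal R_0,\dots,\mathcal R_{2q-1}$ are nonempty blocks, each immediately following the previous one. Block $\mathcal R_i$ starts below $P+4i+3$ and ends at or above $P+4i+4$. Thus level $k$ advances by more than $1$ during it.

Let $k<m$. During $\mathcal R_i$, the pushes on level $k+1$ add up to more than $Q$. They are all backward if $i$ is even, and all forward if $i$ is odd.

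After an even block, $p_{k+1}\le P$. Otherwise every push would have acted in full, leaving $p_{k+1}<(Q+2)-Q\le P$, a contradiction. Likewise, after an odd block $p_{k+1}\ge Q$, since the position starts at a nonnegative value.

Consequently $\mathcal R_1,\mathcal R_3,\dots,\mathcal R_{2q-1}$ are $q$ disjoint sweeps of level $k+1$. A sweep of level $m$ has at least $2q$ rounds, so a sweep of level $1$ has at least $2q^m$ rounds.

Finally, consider any sequence of $\kappa$-rounds from $Y_0$ to $Y=X_\xi$. Level $1$ receives only forward pushes, and they add up to $\xi_0$. If $\xi_0\ge Q$, the whole sequence is a sweep of level $1$. So fewer than $q^m$ rounds leave $\xi_0<Q=B/K$. Parts (a), (c) and (d) of Proposition 2 complete the proof. □

In this market the efficient portfolio $X^*$ has the ranking of $Y_0$. A single step of the kind used in [8] would therefore reach it, if the direction were $X^*-Y_0$. The delay comes entirely from the directions that the objectives select.

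If $Y$ has no ties, the objective (3) equals $\sum_tS_t(Y;\cdot)$, for which Proposition 1(a) gives termination at an efficient portfolio. At ties the two objectives differ, and this difference can destroy convergence to efficiency.

**Example 1** Let $T=n=3$, with returns (in percent)
$$r_1=(0,0,1),\qquad r_2=(3,4,2),\qquad r_3=(4,2,3).$$
Apply the test of [8] repeatedly, starting from $Y_0=r_1$. We claim that
$$Y_k=\frac{r_1+a_kr_2+b_kr_3}{1+a_k+b_k},$$
where $a_0=b_0=0$, and the round from $Y_k$ adds $2^{-k-1}$ to $a_k$ if $k$ is even and to $b_k$ if $k$ is odd.

Assume this up to index $k$. The gaps $(x_2-x_1,\,x_3-x_2)$ of the three assets are $(0,1)$, $(1,-2)$ and $(-2,1)$. So the numerator of $Y_k$ has gaps $(0,2^{-k})$ for even $k$ and $(2^{-k},0)$ for odd $k$. The largest return of $Y_k$ is $(1+2a_k+3b_k)/(1+a_k+b_k)$, which is below $2$ because $b_k<1$. Hence $r_2-Y_k$ and $r_3-Y_k$ are positive vectors and belong to $D(Y_k)$.

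By (3),
$$G_{Y_k}(U)\le\begin{cases}2u_1+2u_2+u_3,&k\text{ even},\\3u_1+u_2+u_3,&k\text{ odd},\end{cases}$$
with equality for $U\ge0$. On $r_1,r_2,r_3$, the first form takes the values $1,16,15$ and the second takes the values $1,15,17$. The unique optimal direction is therefore $r_2-Y_k$ for even $k$ and $r_3-Y_k$ for odd $k$. Moving along it increases $a_k$ or $b_k$, respectively. The next tie appears when the increase is $2^{-k-1}$, which proves the claim.

The procedure never stops. The portfolio weights converge to $(\frac12,\frac13,\frac16)$, and the returns converge to $(\frac53,\frac53,\frac53)$. Both $r_2$ and $r_3$ pay more than this limit in every scenario.

Table 1 collects the bounds.

**Table 1** Worst-case number of rounds to an efficient dominating portfolio (equiprobable scenarios, no short sales)

| Method | Size of each program | Rounds |
|---|---|---|
| Full tests [10, 11] | $O(T^2+n)$ | $1$ |
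| Test of [8], repeated (Example 1) | $O(T+n)$ | infinite for $T=n=3$ |
| Any $\kappa$-rounds, $n\ge7$, $T\ge40n$ (Proposition 3) | arbitrary | at least (1) |
| Objectives $S_\tau+S_T$ (Proposition 1) | $O(T+n)$ | at most $T^{2n-1}$ |

## 3 Conclusions and future research

For equiprobable scenarios and no short sales, repeating the test of [8] does not in general produce an efficient portfolio, even in the limit. A change of objective, with lexicographic tie-breaking, restores finite termination and keeps the programs linear in size. For fixed $n$, the number of rounds then becomes polynomial in $T$. However, the degree of this polynomial must grow linearly with $n$, for any $\kappa$-regular objectives and any steps that preserve dominance over the current portfolio. The lower bound is a worst-case asymptotic statement. Its constants are not optimized, and its markets are unlike empirical data.

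Proposition 3 closes one route to the question raised in [8], but it does not address a single linear program of arbitrary form. Nor does it cover methods that change the feasible set $D(Y)$. Such methods could keep cuts from earlier rankings, as in [6], use a global description in the spirit of [7], or force existing ties to persist. It would be interesting to know whether forcing ties can give a polynomial number of rounds.

Two quantitative questions also remain. For fixed $n\ge7$, the best exponent of $T$ lies between $\lfloor(n-2)/5\rfloor$ and $2n-1$. For unrestricted $n$, the best worst-case number of rounds lies between $2^{\Omega(T)}$ and $2^{O(T\log T)}$.
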